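# REAL-TIME SUBSTITUTION OF SLOW FOR FAST ENERGY STORAGE UNITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Slow batteries must hold each set-point for a time $T$, and fast storage covers the load in between. This work determines how much fast storage is needed to balance every bounded net load in real time, for lossless units with symmetric rates on a single bus. If the slow units share one clock, loads bounded by $\rho$ require fast capacity $2\rho T$, however many slow units are installed. If $n$ slow units of rate $r$ switch at different times, the minimum is $(1+o(1))\,2\rho(\rho+2r)T/(3nr)$ as $nr/\rho\to\infty$. This holds for integer $\rho/r$, slow capacities of at least $2rT$, a fast rate of at least $2\rho$, and an unconstrained time-ahead market. Finite fleets with arbitrary capacities, rates, hold times, and lead times are treated next. One explicit formula gives the load envelopes they can balance, up to a large universal constant that does not depend on the number of units or timescales.

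***Index Terms*—** Heterogeneous storage, minimum hold time, robust balancing, storage sizing.

## 1. INTRODUCTION

Storage technologies differ in energy, in power, and in how often they can be redispatched. Gupta and Kekatos [1] coordinate a slow battery, a fast battery, and two markets, building on the two-timescale Lyapunov method of [2]. Their guarantee presumes a fast battery large enough to run at full rate, in either direction, for a whole slow period. Since slow units are installed to save on investment, the underlying question is how much fast storage they can replace.

Related work falls into three groups. The first studies fleets that differ in energy and power but can be redispatched at every step. It provides capacity curves for discharging [3], scheduling and sizing methods [4], and bounds on the price of causality [5]. The second concerns thermostatic loads with lockout times. Lockout is known to limit the aggregate ramp rate [6], and [7] derives necessary conditions for tracking under a common lockout time. The third proposes architectures: frequency splitting [8], asynchronous market periods [9], and hybrid storage scheduling with device delays [10]. To the best of our knowledge, matching necessary and sufficient conditions for real-time balancing under hold times have not been available.

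Two such results are proved here for lossless units with symmetric rates. Both concern guaranteed balancing, whereas [1] minimizes expected cost.

Theorem 1 treats the two-timescale microgrid described in the abstract. It finds the minimum fast capacity with its exact leading constant when the total slow power is large relative to $\rho$. For many small units of several technologies, the law becomes
$$
(\text{fast capacity})\times\sum_{i\text{ slow}}\frac{r_i}{T_i}\;\sim\;\frac23\,\rho^2
$$
in the regime of Corollary 1. Thus the common clock of [1], [2] can cost an unbounded factor in fast storage.

Theorem 2 treats arbitrary finite fleets. It shows that rectangular pulse trains are, up to a universal constant, the hardest loads within any envelope.

Some ingredients are borrowed. Setting a flow from a buffer level so that it moves little or seldom is the idea of averaging level control [11], [12]. Section 5 is modeled on $K$-divisibility in interpolation theory [13], and it uses the power-of-two timetables of pinwheel scheduling [14]. All proofs are self-contained.

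## 2. MICROGRID MODELING

Time $t\ge0$ is continuous. Let $w(t)$ be generation minus demand, referred to as the load. Let $x(t):=\int_0^tw$, with $x(t)=0$ for $t<0$.

There are finitely many units. Unit $i$ has capacity $S_i>0$, rate $r_i>0$, hold time $T_i\ge0$, and lead time $D_i\ge0$. Its state of charge (SoC) $s_i$ and charging power $b_i$ satisfy
$$
\dot s_i=b_i,\qquad 0\le s_i\le S_i,\qquad |b_i|\le r_i. \tag{1}
$$
A unit with $T_i>0$ is *slow*: its power is a right-continuous step function whose jumps are at least $T_i$ apart. It is assumed that $r_iT_i\le S_i$, since a higher power cannot be held. A unit with $T_i=D_i=0$ is *fast*. A time-ahead market is a slow unit with $S_i=\infty$, meaning that it has no SoC constraint.

The power bought in real time is
$$
p=\sum_ib_i-w. \tag{2}
$$
A load is *balanced* if $p=0$ almost everywhere. A *real-time policy* fixes the initial SoCs and determines $b_i(t)$ from the values of $x$ up to time $t-D_i$. Fast units may also use $w(t)$.

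The architecture of [1] is the case where slow units jump only at the multiples of one period $T$. Here the hold times are kept, but units may jump at different instants.

## 3. PROBLEM FORMULATION

Consider first a *two-timescale microgrid* with no lead times, consisting of:

- a fast battery with capacity $s$ and rate at least $2\rho$;
- $n$ slow batteries with rate $r$, hold time $T$, and capacity at least $2rT$, which is the capacity assumed in [1, Prop. 1];
- a time-ahead market of unlimited rate, rescheduled at the multiples of $T$.

The sizing task is to find
$$
s^*:=\inf\{s:\ \text{some real-time policy balances every load with }|w|\le\rho\}. \tag{3}
$$

A policy is constructed next for integer $m:=\rho/r$ and $n\ge166(m+1)$. Its parameters are
$$
q:=\Big\lfloor\frac{n-m-81(m+1)}2\Big\rfloor,\quad \nu:=2q+m,\quad \tau:=\frac{T}{q-2(m+1)},\quad \delta:=(m+1)\tau,\quad L:=\Big\lfloor\frac T{10\delta}\Big\rfloor. \tag{4}
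$$

At any time, $\nu$ slow batteries occupy *posts*, where they run at $+r$ or $-r$. The others are spares. The posts jointly absorb one of the levels $u_j:=(2j-m)r$, $j=0,\dots,m$. The index $j$ is that of the threshold last touched by the fast SoC $e$, where
$$
e_0=0,\qquad e_{j+1}-e_j=\frac{2r\tau(m-j)(j+1)}{m+1}. \tag{5}
$$
These gaps make every round trip between adjacent levels last at least $\tau$.

Let $\alpha_k$ be the $k$-th time a post turns to charging, and $\beta_k$ the $k$-th time a post turns to discharging. Set $\alpha_k=\beta_k=k\tau$ for $k\le0$.

---

**Algorithm 1** Staggered Switching Scheme

Start from $e=0$ and $j=0$. At each time $t$:

1. If $j<m$ and $e$ reaches $e_{j+1}$, increase $j$ and record $t$ as the next $\alpha$.
2. If $j>0$ and $e$ reaches $e_{j-1}$, decrease $j$ and record $t$ as the next $\beta$.
3. If $t=k\tau$ for some $k\ge1$ and $\alpha_k$ is not yet recorded, record $t$ as both the next $\alpha$ and the next $\beta$.
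4. Post $\pi\in\{0,\dots,\nu-1\}$ charges during $[\alpha_k,\beta_{k+q})$ for all $k\equiv\pi \pmod\nu$, and discharges otherwise.
5. If $t=\alpha_k$ with $k=c\nu+\pi\ge1$ and $c\equiv\pi\pmod L$, a spare with SoC $rT/2$ takes over post $\pi$.
6. A relieved battery idles until the first multiple of $T$ that is at least $T$ later. It returns to SoC $rT/2$ over one period, with the market taking the opposite power. After idling for another $T$, it is a spare again.
7. The fast battery absorbs $w-u_j$.

---

Spares start idle at SoC $rT/2$. A battery initially at a post starts with the SoC it would have had by taking over at that post's last $\alpha_k$ with $k\le0$.

## 4. ALGORITHM PERFORMANCE

The first result applies to every real-time policy, whatever the slow capacities and the fast rates.

**Proposition 1.** *Suppose a real-time policy balances every load with $|w|\le\rho$. Let $s$ be the total capacity of the units with $T_i=0$. Then, for every $y\in(0,\rho]$,*
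$$
s\ \ge\ \frac{2\rho(\rho+2y)}{3\sum_{i\text{ slow}}\max\{y,\min\{r_i,\rho\}\}/T_i}. \tag{6}
$$
*If all slow units jump only at the multiples of $T$, then $s\ge2\rho T$.*

*Proof of Prop. 1.* Normalize $\rho=1$. We may assume $0<s<\infty$, since capacity can be enlarged. Put $d:=2y$, $R:=1+d/2$, $\kappa:=1+d+d^2/3$, and $P(v):=\kappa v-v^3/3$. The cubic $P$ increases on $[-1,1]$, and $P(1)-P(-1)=\frac43(1+d)R$.

Represent the total SoC $e\in[0,s]$ of the units with $T_i=0$ by $v\in[-1,1]$ through
$$
P(v)-P(-1)=\Lambda e,\qquad \Lambda:=\frac{4(1+d)R}{3s}.
$$
Let $u$ be the total slow power clipped to $[-1,1]$, and let $z:=|v-u|$.

Define the potential $V:=v^2/2+G(v,u)$. Here $G(v,v):=0$, $G(v,u):=G(-v,-u)$ for $v<u$, and for $v>u$,
$$
G(v,u):=\begin{cases}z+\dfrac{z^2}2+\dfrac{z(d-z)}{1-u}\Big(1+\dfrac{d+z}3\Big),&z\le d,\\[2mm] Rz,&z\ge d.\end{cases}
$$
The two branches agree at $z=d$. Moreover,
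$$
Rz\le G\le R\max\{z,d\}. \tag{7}
$$
Only the first branch needs checking. Since $1-u\le2$, it is at least $z+z^2/2+z(d-z)/2=Rz$. Since $z\le1-u$, it is at most $z+z^2/2+(d-z)(1+\frac{d+z}2)=Rd$.

The load is chosen anew at time zero and at each jump of a slow unit. Take $w=1$ if $v>u$ and $w=-1$ if $v<u$. If $v=u$, take $w=\pm1$ with $wu\le0$. This defines a load for all times, because slow set-points are determined by the past of $x$ and their jumps do not accumulate.

Between jumps, it holds that $\dot V\ge\Lambda$. By symmetry, consider $w=1$. Then $u<1$ and $\dot e\ge1-u$, so $v$ increases and remains at least $u$. Two cases arise.

(C1) If $z\le d$, the identity
$$
P(v)-P(u)=z\Big[(1-u)(1+u+z)+(d-z)\Big(1+\frac{d+z}3\Big)\Big]
$$
gives $V=u^2/2+(P(v)-P(u))/(1-u)$. Hence $\dot V=\Lambda\dot e/(1-u)\ge\Lambda$.

(C2) If $z\ge d$, then $\dot e\ge1+d-v$ and $\dot V=\Lambda(R+v)\dot e/(\kappa-v^2)$. This is at least $\Lambda$, because
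$$
(R+v)(1+d-v)=1+\frac{(3+v)d}2+\frac{d^2}2-v^2\ \ge\ \kappa-v^2 .
$$

At a jump $\Delta u$, the variable $v$ is unchanged and $z$ changes by at most $|\Delta u|$. By (7), $V$ drops by at most $R\max\{d,|\Delta u|\}$. This is at most the sum of $R\max\{d,2\min\{r_i,1\}\}$ over the units that jump.

Unit $i$ jumps at most $1+t/T_i$ times by time $t$, and $V$ is bounded. Dividing by $t$ and letting $t\to\infty$ yields
$$
\Lambda\le R\sum_{i\text{ slow}}\max\{d,2\min\{r_i,1\}\}/T_i,
$$
which is (6). For the last claim, merge the slow units into one unit with hold time $T$ and take $y=\rho$. $\square$

Algorithm 1 attains this bound to leading order.

**Theorem 1.** *In the two-timescale microgrid, let $m=\rho/r$ be a positive integer and let $n\ge166(m+1)$. Then*
$$
\frac{2(m+2)\,\rho T}{3(n+m)}\ \le\ s^*\ \le\ \frac{2(m+2)\,\rho T}{3\big(n-86(m+1)\big)}. \tag{8}
$$
*In particular, $s^*=(1+o(1))\,2\rho(\rho+2r)T/(3nr)$ as $nr/\rho\to\infty$, uniformly in $m$.*

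*Proof of Theorem 1.* The lower bound is (6) with $y=r$, where the market contributes $\rho/T$ to the sum.

For the upper bound, run Algorithm 1. From (4),
$$
q\ge\frac{n-82(m+1)}2\ge42(m+1),\qquad \tau\le\frac{2T}{n-86(m+1)},\qquad q\tau=T+2\delta .
$$
It follows that $T/\delta\ge40$ and $L\ge4$. Also,
$$
\nu\le(m+1)(2T/\delta+5)\le(m+1)(20L+25)\le27(m+1)L. \tag{9}
$$

*Fast battery.* It obeys $\dot e=w-u_j$, so its power is at most $2\rho$. Since $u_0=-\rho$ and $u_m=\rho$, its SoC stays in $[0,e_m]$. Summing (5) gives $e_m=\rho\tau(m+2)/3$, which is at most the upper bound in (8).

*Switching times.* A move from level $j$ to $j+1$ crosses the gap (5) at speed at most $2r(m-j)$. It therefore lasts at least $\tau(j+1)/(m+1)$. The reverse move has speed at most $2r(j+1)$ and lasts at least $\tau(m-j)/(m+1)$. The two bounds add up to $\tau$.

Among the moves ending in a window of length $\theta$, all but the first lie entirely within it. On each of the $m$ gaps, rises and falls alternate. Pairing them shows that the window contains at most $\theta/\tau+m+1$ rises.

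Step 3 ensures $\alpha_k\le k\tau$. Whenever it fires at $k\tau$, it leaves exactly $k$ of the times $\alpha_1,\alpha_2,\dots$ recorded. Counting rises from its last firing, or from time zero, shows that at most $t/\tau+m+1$ are recorded by time $t$. Thus $\alpha_k\ge k\tau-\delta$.

The numbers of recorded $\alpha$'s and $\beta$'s differ by $j\in[0,m]$, so $\alpha_k\le\beta_k\le\alpha_{k+m}$. Hence
$$
|\alpha_k-k\tau|\le\delta,\qquad|\beta_k-k\tau|\le\delta\qquad\text{for all }k. \tag{10}
$$

*Posts.* By (10), all charging spells $\beta_{k+q}-\alpha_k$ and discharging spells $\alpha_{k+\nu}-\beta_{k+q}$ have lengths in $[T,T+5\delta]$. Hold times are therefore respected. Exactly $q+j$ posts are charging, so the posts absorb $r(2(q+j)-\nu)=u_j$. The market cancels the relieved batteries, and the load is balanced.

*Slow SoCs.* A battery takes a post at SoC $rT/2$ and serves at most $L$ charge–discharge cycles. Each cycle changes its SoC by at most $5r\delta$, and $5Lr\delta\le rT/2$. Its SoC is thus in $[0,rT]$ at the end of each cycle. Within a cycle, it never exceeds
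$$
rT/2+5(L-1)r\delta+r(T+5\delta)\le2rT .
$$
The reset in Step 6 needs power at most $r/2$.

*Spares.* A relieved battery is available again within $4T$. By (10), the indices $k$ with $\alpha_k$ in a window of length $4T$ differ by less than $2\nu$. They involve at most three values of $c$ in Step 5. Each value of $c$ causes at most $\lceil\nu/L\rceil$ reliefs, and $\lceil\nu/L\rceil\le27(m+1)$ by (9). The $n-\nu\ge81(m+1)$ spares therefore suffice. $\square$

The constant 86 is mostly the cost of managing the slow SoCs. If the slow capacities are unlimited, omit Steps 5–6 and take $q=\lfloor(n-m)/2\rfloor$. The same proof then gives (8) with 5 in place of 86, for all $n>5(m+1)$.

**Corollary 1.** *Let the slow batteries be of finitely many fixed types. Type $j$ has $n_j$ units of rate $r_j$ and capacity at least $2r_jT_j$, whose hold time $T_j$ is a multiple of the market period $T$. Let $n=\sum_jn_j$ grow with fixed proportions $n_j/n$, while $\rho\to\infty$ and $\rho/n\to0$. Then*
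$$
s^*=\Big(\frac23+o(1)\Big)\frac{\rho^2}{W},\qquad W:=\sum_j\frac{n_jr_j}{T_j}.
$$

*Proof of Corollary 1.* Letting $y\to0$ in (6) gives $s^*\ge2\rho^2/(3(W+\rho/T))$, and $\rho/T=o(W)$.

Conversely, put $W_j:=n_jr_j/T_j$. Give type $j$ the fraction $W_j/W$ of the load, which is bounded by $\rho_j:=\rho W_j/W$. Lower its rate to $\rho_j/\lceil\rho_j/r_j\rceil$, and run Algorithm 1 on a separate portion of the fast battery. By (8), that portion needs capacity $(\frac23+o(1))\rho_j^2/W_j$. Summing over $j$ proves the claim. $\square$

## 5. MULTIPLE TIMESCALES

Consider now any fleet from Section 2 with finite rates. An *envelope* is a function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(h)$ is nondecreasing and $\omega(h)/h$ is nonincreasing. A load *has envelope* $\omega$ if $|x(t+h)-x(t)|\le\omega(h)$ for all $t$ and $h>0$. Define
$$
Q(h,a):=\sum_{i:\,D_i<2h}\min\Big\{1,\frac{2h}{T_i}\Big\}\,\min\Big\{1,\frac{r_ih}{a},\frac{S_i}{a}\Big\},
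$$
with $2h/0=\infty$. For pulses of duration $h$ and energy $a$, the first factor measures how often a unit can react. The second measures how much of a pulse it can take.

**Theorem 2.** *The following hold for every such fleet and every envelope $\omega$, with $K=2^{27}$.*

*(a) If a real-time policy balances all loads with envelope $\omega$, then*
$$
Q(h,\omega(h))\ge\tfrac12\quad\text{for all }h>0. \tag{11}
$$
*More precisely, for each $h$ there is a random load with envelope $\omega$ on which, under every real-time policy, the long-run mean of $|p|$ is at least $1-2Q(h,\omega(h))$ times that of $|w|$. If all lead times are zero, this also holds for schedules that know the load in advance.*

*(b) If (11) holds, then a real-time policy balances all loads with envelope $\omega/K$. The policy is linear in the load, and its slow units follow fixed timetables.*

*Proof of Theorem 2(a).* Put $a:=\omega(h)$ and cut time into cells of length $2h$. Let $\chi$ equal $1$ on the first half of each cell and $-1$ on the second. On each cell take $w=\xi\chi a/h$, with independent fair coins $\xi\in\{0,1\}$. Over any time $\theta$, the energy $x$ changes by at most $\min\{a\theta/h,a\}\le\omega(\theta)$. The mean of $\int|w|$ over a cell is $a$.

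Fix a cell and all the other coins. Let $\gamma_i:=\int\chi b_i$ over the cell, so that $\int|p|\ge|2a\xi-\sum_i\gamma_i|$. For units with $D_i\ge2h$, the value $\gamma_i$ does not depend on $\xi$. Let $\Gamma_\xi$ be the sum of the remaining $\gamma_i$. The values of $\int|p|$ for $\xi=0$ and $\xi=1$ then add up to at least $\max\{0,2a-|\Gamma_0|-|\Gamma_1|\}$. Therefore
$$
\mathbb E\int|p|\ \ge\ a-\sum_{i:\,D_i<2h}\mathbb E\min\{2a,|\gamma_i|\}.
$$
By (1), $|\gamma_i|\le2\min\{r_ih,S_i\}$. For a slow unit, $\gamma_i=0$ unless it jumps inside the cell, which happens in a long-run fraction of at most $2h/T_i$ of the cells. Averaging over cells gives the lower bound $a(1-2Q(h,a))$. Causality was used only for units with $D_i\ge2h$. $\square$

The difficulty in (b) is that (11) counts each unit at every timescale, whereas a load may excite all timescales at once. The next lemma lets a unit serve many of them at bounded total cost. A *job* is a triple $(i,I,\lambda)$ of a unit, a possibly infinite interval of integers, and a weight $\lambda\ge0$.

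**Lemma 1.** *Let $(c_k)_{k\in\mathbb Z}$ be positive and monotone. Give each of finitely many units an integer interval $I_i$ and a finite budget $B_i$. There are jobs $(i,I,\lambda)$ with $I\subseteq I_i$ such that:*

- *the jobs of unit $i$ satisfy $\sum\lambda\sup_{k\in I}c_k\le3B_i$;*
- *every $k$ with $\sum_{i:\,k\in I_i}B_i\ge6c_k$ lies in jobs of total weight at least one.*

*Proof of Lemma 1.* The nonempty sets $E_\mu:=\{k:2^{\mu-1}<c_k\le2^\mu\}$, $\mu\in\mathbb Z$, are intervals. The jobs will be $(i,I_i\cap E_\mu,B_{i\mu}/2^\mu)$ for allotments with $\sum_\mu B_{i\mu}\le3B_i$.

Set $B_{i\mu}=B_i$ if $I_i$ meets $E_\mu$ without containing it. This occurs for at most two values of $\mu$.

Call $E_\mu$ *rich* if the units with $I_i\supseteq E_\mu$ have total budget at least $2^{\mu+1}$. In increasing order of $\mu$, allot a total of $2^\mu$ to each rich set from these units, drawing on a third copy of their budgets. This is possible because earlier sets took less than $2^\mu$ altogether. If infinitely many sets are rich, do this for an exhausting sequence of finite subfamilies and take a coordinatewise convergent subsequence.

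Finally, let $k\in E_\mu$ satisfy the budget condition. Since $6c_k>3\cdot2^\mu$, either $E_\mu$ is rich, or the units with $k\in I_i\not\supseteq E_\mu$ have total budget at least $2^\mu$. In both cases $k$ receives weight at least one. $\square$

*Proof of Theorem 2(b).* Start all batteries half full. By scaling, it suffices to give a linear policy for loads with envelope $\omega$ that respects hold and lead times and satisfies
$$
|b_i|\le Kr_i,\qquad|s_i-s_i(0)|\le KS_i/2. \tag{12}
$$

For $k\in\mathbb Z$, put $h_k:=2^k$, $a_k:=\omega(h_k)$, and $\rho_k:=a_k/h_k$. Then $a_k\le a_{k+1}\le2a_k$, and $\rho_k$ is nonincreasing. By (11), $\rho_k\le2\sum_ir_i$. Let $H_i$ be $T_i$ rounded up to a power of two, with $H_i=0$ if $T_i=0$. Note that $r_iH_i\le2S_i$.

*Step 1: Splitting the load.* Let $X_k$ be the piecewise linear function with nodes $X_k(lh_k)=x((l-2)h_k)$, $l\in\mathbb Z$. Its value and right slope at time $t$ are known by time $t-h_k$, and $|\dot X_k|\le\rho_k$. At $t=(l+\theta)h_k$ with $0\le\theta<1$,
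$$
|X_k-x|\le\big[(1-\theta)(2+\theta)+\theta(1+\theta)\big]a_k=2a_k .
$$
Thus $X_k\to X_{-\infty}:=x$ as $k\to-\infty$. Also, $X_k(t)=0=:X_{+\infty}(t)$ once $2h_k\ge t$.

The bands $Y_k:=X_k-X_{k+1}$ therefore sum to $x$. For an interval $I$, the sum $Y_I:=\sum_{k\in I}Y_k$ telescopes, so
$$
|\dot Y_I|\le2\sup_{k\in I}\rho_k,\qquad|Y_I|\le6\sup_{k\in I}a_k. \tag{13}
$$

Call unit $i$ *direct* at $k$ if $h_k\ge\max\{H_i,D_i\}$. Because the grids are nested, a unit can follow any linear combination of the bands at which it is direct without violating its hold or lead time.

*Step 2: Two kinds of scales.* Define
$$
f_i(k):=\min\Big\{1,\frac{r_i}{\rho_k},\frac{S_i}{a_k}\Big\}\ \text{ if $i$ is direct at $k$},\qquad
g_i(k):=\frac{h_k}{H_i}\min\Big\{1,\frac{r_i}{\rho_k}\Big\}\ \text{ if }D_i\le h_k<H_i ,
$$
and let each be zero otherwise.

Apply (11) at $h=2^{-12}h_k$, where $\omega(h)\ge2^{-12}a_k$ and $\omega(h)/h\ge\rho_k$. Since $T_i\ge H_i/2$, this gives
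$$
2^{12}\sum_if_i(k)+2^{-10}\sum_ig_i(k)\ge\tfrac12 .
$$
Call $k$ a *team scale* if $\sum_ig_i(k)\ge256$. There are finitely many team scales. At every other scale, $\sum_if_i(k)\ge2^{-14}$.

*Step 3: Forming teams.* Visit the team scales in decreasing order. Choose disjoint sets $A_k$ of units with $g_i(k)>0$ such that
$$
127\le\sum_{i\in A_k}g_i(k)\le128 .
$$
To see that this is possible, note that a unit chosen at $k'>k$ has $g_i(k)\le2^{k-k'}g_i(k')$. Earlier choices thus remove less than 128 from the sum at $k$, and each remaining term is at most $1/2$.

For $i\in A_k$, let the weight $\eta_i$ be $\min\{1,r_i/\rho_k\}$ rounded down to a power of two. Group $A_k$ by the pair $(H_i,\eta_i)$. Sort each group by decreasing capacity and cut it into consecutive quadruples, leaving at most three units over. The last three units of each quadruple form a *team*. Every unit of the fleet that is in no team is *free*.

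Leftover units contribute at most $3\cdot1\cdot2=6$ to $\sum_{A_k}\eta_ih_k/H_i$, by summing two geometric series. The whole sum is at least 63. Hence
$$
\sum_{\text{teams of }A_k}\frac{\eta h_k}{4H}\ \ge\ \frac{57}{16}\ >\ 2. \tag{14}
$$

The four units of a quadruple are direct at the same scales $l$, namely those with $h_l\ge H$. At these scales $\rho_l\le\rho_k$. The first unit has the largest capacity, and the four values $\min\{r_i,\rho_k\}$ are within a factor of two. So each team member's $f_i(l)$ is at most twice that of the first unit. The free units thus retain at least one seventh of $\sum_if_i(l)$, and
$$
\sum_{i\text{ free}}f_i(l)\ge2^{-17}\quad\text{at every non-team scale }l. \tag{15}
$$

*Step 4: Teams produce their band.* Fix a team scale $k$ and write $h=h_k$. The band $Y_k$ is a sum of triangular pulses. Pulse $l$ is supported on $[(l-1)h,(l+1)h]$ and has height $Y_k(lh)$. This height vanishes for $l\le2$, is known by time $(l-2)h$, and has magnitude at most $6a_k$.

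Give each team the pulses in one residue class modulo $4H/h$. Do so in increasing order of $H$, always choosing a class that currently carries the least total weight $\eta$. The moduli are powers of two, so the current weight is constant on each class. The weights of any two pulses never differ by more than one. By (14), their final average exceeds two, so every pulse has weight at least one.

Divide each pulse among its teams in shares of at most $\eta$. A team must then produce a triangle that starts at $t_0=(l-1)h$ with slope $\sigma$, where $|\sigma|\le6\eta\rho_k\le6r_i$ for each member. It proceeds as follows.

- The three members switch from zero to $\sigma$, $-2\sigma$, and $\sigma$ at times $t_0$, $t_0+h$, and $t_0+2h$, respectively. This produces the triangle. Afterwards their powers sum to zero, and so do their SoC changes.
- At $t_0+2H$, each member switches to the constant power that restores its SoC by $t_0+3H$. These powers also sum to zero.
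- From $t_0+3H$ they idle. Their next pulse starts at $t_0+4H$.

Since $2h\le H$ and $D_i\le h$, hold and lead times are respected. Powers are at most $4|\sigma|\le24r_i$, and SoC changes are at most $4|\sigma|H\le48S_i$. The teams can therefore produce $\lambda Y_k$ within (12) for any $\lambda\in[0,1]$. Regard this as a job of weight one on $\{k\}$.

*Step 5: Free units cover the other scales.* Split the scales at which a free unit is direct into two intervals: $I_i'$, where $r_ih_k\le S_i$, and $I_i''$, where $r_ih_k>S_i$.

Put $Z:=6\cdot2^{18}$ and apply Lemma 1 twice. First use $c_k=\rho_k$, the intervals $I_i'$, and the budgets $Zr_i$. Then use $c_k=a_k$, the nonempty intervals $I_i''$, and the budgets $ZS_i$. By (15), each non-team scale meets the budget condition in at least one application. Together with Step 4, every scale now lies in jobs of total weight at least one.

On $I_i'$ it holds that $a_k\le\rho_kS_i/r_i$, and on $I_i''$ that $\rho_k\le a_kr_i/S_i$. The jobs of a free unit consequently satisfy
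$$
\sum\lambda\sup_{k\in I}\rho_k\le6Zr_i,\qquad\sum\lambda\sup_{k\in I}a_k\le6ZS_i. \tag{16}
$$

*Step 6: Making the cover exact.* Lemma 1 creates at most one job per unit and set $E_\mu$. Since $\rho_k$ is bounded and each $I_i''$ is bounded below, only finitely many jobs meet any half-line $(-\infty,k]$. All sufficiently small scales therefore lie in the same jobs. Select portions of their weights that sum to one.

Now sweep upward through the scales, keeping each selected portion until its job ends. Whenever the running weight falls below one, restore it with unselected portions of jobs containing the current scale, and start these portions at that scale. Enough weight is available, because every previously selected portion of those jobs is still running.

Every scale then has total weight exactly one. Shortening intervals and splitting weights preserves (16).

Let each free unit follow $s_i-s_i(0)=\sum\lambda Y_I$ over its selected portions, and let the teams produce their selected shares. On any bounded time interval, only finitely many terms are nonzero. The SoC changes add up to $\sum_kY_k=x$, so the load is balanced.

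By (13) and (16), each free unit has $|b_i|\le12Zr_i$ and $|s_i-s_i(0)|\le36ZS_i$. As $72Z<2^{27}$, (12) follows. $\square$

Theorem 2 also transfers cost guarantees. The charging profile of a fast battery with rate $\rho$ and capacity $S$ has envelope $\omega(h)=\min\{\rho h,S\}$. If $K\omega$ satisfies (11), the fleet can reproduce any real-time policy for that battery. It then incurs the same cost on every sample path, for any prices and load statistics. If $\omega$ violates (11), the pulse trains of part (a) are feasible for that battery, but no real-time policy of the fleet reproduces them all.

## 6. NUMERICAL EXAMPLE

The following values are evaluations of the bounds; no simulations were run. Take $T=1$ h and $\rho=r=10$ kW.

| Slow batteries | Minimum fast capacity |
|---|---|
| Any number, on a common clock | at least 20 kWh |
| 30, staggered, unlimited capacity | between 0.64 and 1 kWh |
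| 2000, staggered, 20 kWh each | between 9.9 and 11 Wh |

The savings require spare slow power, and slow batteries that charge and discharge against one another. Conversion losses, which are not modeled here or in [1], would put a price on this circulation. The constant $K$ has not been optimized, so Theorem 2(b) should be read as a scaling law. The necessary conditions (6) and (11) do not involve $K$ and can be applied directly.
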